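# Uniform Gaussian approximation and a Darling–Erdős theorem for the nonlinear shrinkage test

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the nonlinear shrinkage statistic $T_\varepsilon=\sum_i\lambda_i/(\lambda_i+\varepsilon)$ simultaneously for all values of its regularization parameter. We work under the null hypothesis, with real i.i.d. entries having a finite fourth moment and $p/n\to c\in(0,\infty)$. The standardized statistic is coupled with one explicit Gaussian process. The error tends to zero uniformly over all $\varepsilon$ with $|n-p|+n\sqrt\varepsilon\ge K_n$, for any given $K_n\to\infty$, and this range is optimal. We then find the limiting law of the supremum over all $\varepsilon>0$, with no condition on $n-p$. It is the law of a Gaussian maximum when $c\ne1$, and a Gumbel law after a Darling–Erdős normalization when $c=1$. For known kurtosis, this gives a test without a tuning parameter.

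**KEYWORDS:** Darling–Erdős theorem, hard edge, large-dimensional covariance matrix, linear spectral statistics, nonlinear shrinkage, strong approximation

## 1 | INTRODUCTION

Hypotheses on a covariance matrix arise throughout multivariate analysis. When the dimension $p$ is comparable to the sample size $n$, the classical tests must be recalibrated (Ledoit & Wolf, 2002; Wang & Yao, 2013). The usual tool is the central limit theorem (CLT) for linear spectral statistics of Bai and Silverstein (2004).

Starting from the nonlinear shrinkage estimator of Ledoit and Wolf (2012), Bodnar, Parolya, and Veldman (2025) proposed a family of statistics $T_\varepsilon$, $\varepsilon>0$. Their main theorem gives asymptotic normality under the null hypothesis for each fixed $\varepsilon$. In their simulations the best $\varepsilon$ depends on the alternative, and they leave its choice open. A theorem for fixed $\varepsilon$ does not justify a choice made from the data. For other ridge-type tests, finitely many values of the parameter have been combined (Li, Aue, & Paul, 2020; Zhao, Zhou, & Feng, 2026).

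The CLT has been refined in several directions. Najim and Yao (2016) treat nonanalytic functions under four moments, and Cui, Hu, Bai, and Hu (2025) obtain rates under stronger moment conditions. In both works the test function is fixed. If $c=1$ and $\varepsilon\to0$, however, $T_\varepsilon$ is governed by ever fewer eigenvalues at the hard edge, where a local law was proved by Kafetzopoulos and Maltsev (2022). Li, Schnelli, and Xu (2021) prove mesoscopic CLTs in the bulk and at regular edges, assuming all moments.

Two results are closest to ours. For square matrices with all moments finite, Cipolloni, Erdős, and Schröder (2021) prove joint asymptotic normality of finitely many resolvent traces at scales polynomially above the eigenvalue spacing. Lambert and Paquette (2023) couple the characteristic polynomial of the Gaussian $\beta$-ensemble with a Gaussian analytic function, using its tridiagonal model.

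We couple the entire curve $\varepsilon\mapsto T_\varepsilon$ with one Gaussian process, for real data with four moments. The coupling covers every scale on which the statistic is asymptotically normal, and its error decays like a power of the scale. This is precise enough to give the law of the supremum over $\varepsilon>0$. To our knowledge both results are new. The weighted form of the coupling is modeled on that of Csörgő, Csörgő, Horváth, and Mason (1986) for empirical processes. The limit for $c=1$ is an analog of the theorem of Darling and Erdős (1956).

Section 2 introduces the assumptions and the Gaussian process. Section 3 contains the main results, and Section 4 concludes. Auxiliary results are collected in Appendix A, and the proofs are given in Appendix B.

## 2 | PRELIMINARY RESULTS

We observe the $p\times n$ matrix $\mathbf Y_n=\mathbf\Sigma_n^{1/2}\mathbf X_n$, where $c_n=p/n\to c\in(0,\infty)$, and we assume the following.

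- **(A1)** $\mathbf\Sigma_n$ is nonrandom and positive definite.
- **(A2)** The entries $x_{ij}$ of $\mathbf X_n$ are real and i.i.d. Their law does not depend on $n$ and has mean $0$, variance $1$ and fourth moment $3+\beta<\infty$.

The null hypothesis is $H_0:\mathbf\Sigma_n=\mathbf\Sigma_{0,n}$. After multiplying the data by $\mathbf\Sigma_{0,n}^{-1/2}$, the sample covariance matrix under $H_0$ is $\mathbf S_n=\mathbf X_n\mathbf X_n^T/n$. Denote its eigenvalues by $\lambda_1,\dots,\lambda_p$. Let $F_{c_n}$ be the Marchenko–Pastur law, with edges $a_n=(1-\sqrt{c_n})^2$ and $b_n=(1+\sqrt{c_n})^2$. For $\varepsilon>0$ put

$$t=t_n(\varepsilon)=\frac14\log\frac{\varepsilon+b_n}{\varepsilon+a_n},\qquad r=\tanh t,\qquad \omega=\frac{\varepsilon r^2}{\sqrt{c_n}(1-r^2)^2},$$

$$D=D_n(\varepsilon)=\sqrt{(n-p)^2+2n(n+p)\varepsilon+n^2\varepsilon^2}.$$

For bounded $\varepsilon$, $D$ is of order $|n-p|+n\sqrt\varepsilon$. We have $p\int x(x+\varepsilon)^{-1}dF_{c_n}(x)=\sqrt{pn}\,r$. Define

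$$W=\sum_{i=1}^p\frac{\lambda_i}{\lambda_i+\varepsilon}-\sqrt{pn}\,r,\qquad Z_n(\varepsilon)=\frac{W+\omega r\{1+\beta(1-r^2)\}}{\omega\,v(t)},\qquad v(t)^2=2+\beta\operatorname{sech}^4t. \tag{1}$$

This is the standardization of Bodnar et al. (2025), evaluated at $c_n$. Their constants are $A=-r$, $B=-1/r$ and $\kappa=2$. Their Theorem 2 says that $Z_n(\varepsilon)\to N(0,1)$ in distribution for fixed $\varepsilon$.

Let $g_1,g_2,\dots$ be independent standard normal variables. With $r=\tanh t$, set

$$\mathcal G(t)=(1-r^2)\Big\{\sqrt{2+\beta}\,g_1+\sum_{k\ge2}\sqrt{2k}\,r^{k-1}g_k\Big\},\qquad G(t)=\frac{\mathcal G(t)}{v(t)}.$$

Then

$$\operatorname{cov}\{\mathcal G(t),\mathcal G(t')\}=2\operatorname{sech}^2(t-t')+\beta\operatorname{sech}^2t\,\operatorname{sech}^2t'. \tag{2}$$

The process $G$ has unit variance and continuous paths on $[0,\infty)$, with $G(0)=g_2$ in the case $\beta=-2$. For $\beta=0$ it is stationary, and we denote it by $G_0$. This stationarity is the familiar invariance of hyperbolic Gaussian series (Hough, Krishnapur, Peres, & Virág, 2009).

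## 3 | UNIFORM GAUSSIAN APPROXIMATION OF THE NONLINEAR SHRINKAGE STATISTIC

The accuracy of the approximation is measured by $\theta_n(\varepsilon)=\min\{1,\ D_n(\varepsilon)/n+1/D_n(\varepsilon)\}$.

**Theorem 1.** *Assume (A1), (A2), $H_0$ and $p/n\to c\in(0,\infty)$. Let $K_n\to\infty$ be arbitrary. For each $n$, the matrix $\mathbf X_n$ and a copy $G_n$ of $G$ can be constructed on one probability space so that*

$$\sup_{\varepsilon>0:\ D_n(\varepsilon)\ge K_n}\frac{|Z_n(\varepsilon)-G_n(t_n(\varepsilon))|}{\theta_n(\varepsilon)^{1/100}}\xrightarrow{P}0. \tag{3}$$

*If $|n-p|\to\infty$, the supremum may thus be taken over all $\varepsilon>0$. Conversely, if $D_n(\varepsilon_n)$ is bounded, then $Z_n(\varepsilon_n)$ is bounded above by a nonrandom constant and is not asymptotically standard normal.*

For real data, the theorem of Bodnar et al. (2025) is the one-point marginal of (3). The case $\beta=-2$ of random signs is included, although $v(t)\to0$ as $\varepsilon\to\infty$ in that case. The exponent $1/100$ has not been optimized. Any positive exponent suffices for the next result, which concerns

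$$M_n=\sup_{\varepsilon>0}|Z_n(\varepsilon)|,\qquad L_n=\frac12\log\frac{(\sqrt n+\sqrt p)^2}{|n-p|+1}.$$

**Theorem 2.** *Assume (A1), (A2), $H_0$ and $p/n\to c\in(0,\infty)$. Then*

$$\sup_{x\in\mathbb R}\Big|P(M_n\le x)-P\Big(\max_{0\le t\le L_n}|G(t)|\le x\Big)\Big|\to0. \tag{4}$$

*Moreover:*

*(i) If $c\ne1$, then $M_n$ converges in distribution to $\max_{0\le t\le L}|G(t)|$, where $L=\frac12\log\{(1+\sqrt c)/|1-\sqrt c|\}$.*

*(ii) If $c=1$, then with $\gamma_n=\sqrt{2\log L_n}$,*

$$P\{\gamma_n(M_n-\gamma_n)\le x\}\to\exp\Big(-\frac{\sqrt2}{\pi}e^{-x}\Big),\qquad x\in\mathbb R.$$

The limit in (ii) does not depend on $\beta$. It holds however slowly or quickly $p/n$ approaches one, including $p=n$. In particular, for $c=1$, maximizing over $\varepsilon$ and then using a normal critical value gives a test whose size tends to one.

Formula (4) provides the correction. For known $\beta$, let $z_{n,\alpha}$ be the $(1-\alpha)$-quantile of $\max_{[0,L_n]}|G|$. The test that rejects when $M_n>z_{n,\alpha}$ has asymptotic size $\alpha$. For every data-dependent choice $\hat\varepsilon$, it follows that

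$$\limsup_{n\to\infty} P\{|Z_n(\hat\varepsilon)|>z_{n,\alpha}\}\le\alpha .$$

The quantile can be simulated from (2) or bounded by Rice's formula, as in Davies (1977). For $\beta=0$ the bound is

$$P\Big(\max_{[0,L]}|G|>x\Big)\le2\{1-\Phi(x)\}+\frac{\sqrt2L}{\pi}e^{-x^2/2}.$$

For $c=1/2$ this gives the asymptotically conservative 5% critical value $2.30$.

The proof rests on an approximate loop equation. Moment bounds are derived from it in the spirit of Bourgade, Mody, and Pain (2022). We then use the generator form of Stein's method (Barbour, 1990), which Lambert, Ledoux, and Webb (2019) applied to $\beta$-ensembles. The key step is to let the coordinate at position $t$ relax at rate $e^{2t}$. After a short time the fine scales have become Gaussian, while the coarse scales, to which the classical CLT applies, have hardly moved.

## 4 | SUMMARY

For real data with four moments, the null behavior of the whole family of nonlinear shrinkage statistics is described by one Gaussian process, on the largest possible range of the regularization parameter. The law of the supremum follows for every $c\in(0,\infty)$, so the parameter may be chosen after seeing the data. Complex data and the power of the resulting test are not treated here.

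## APPENDIX A. AUXILIARY RESULTS

Throughout the appendices, $C$ and $c_0$ are positive constants that may change from line to line. They depend only on $c$, the law of the entries and fixed orders of moments or derivatives, unless a subscript indicates otherwise.

The first lemma is Theorem 3.4 with Proposition 3.6 of Yao, Zheng, and Bai (2015), with the contour integrals expanded in Fourier series.

**Lemma 1.** *Assume (A2) and $p/n\to c\in(0,1]$. For finitely many functions $f$ analytic near $[0,(1+\sqrt c)^2]$, the variables $\sum_if(\lambda_i)-p\int f\,dF_{c_n}$ converge jointly to a Gaussian vector. Its means and covariances are*

$$\sum_{k\ge1}\hat f_{2k}+\beta\hat f_2,\qquad 2\sum_{k\ge1}k\hat f_k\hat g_k+\beta\hat f_1\hat g_1,\qquad\text{where }\hat f_k=\frac1{2\pi}\int_0^{2\pi}f(1+c+2\sqrt c\cos\varphi)\cos k\varphi\,d\varphi.$$

**Lemma 2** (Livshyts, 2021, Corollary 3). *The smallest singular value of a $p\times N$ matrix satisfying (A2), with $p\le N$, obeys*

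$$P\{\sigma_{\min}<\eta(\sqrt{N+1}-\sqrt p)\}\le\{C\eta\log(1/\eta)\}^{N-p+1}+e^{-c_0N},\qquad0<\eta<1/2.$$

**Lemma 3** (Leadbetter, Lindgren, & Rootzén, 1983, Theorem 8.2.7 and Section 11.1). *Let a continuous, centered, stationary Gaussian process $\zeta$ have covariance $1-\lambda t^2/2+o(t^2)$ as $t\to0$ and $o(1/\log t)$ as $t\to\infty$, where $\lambda>0$. With $\gamma=\sqrt{2\log L}$ and $L\to\infty$,*

$$P\Big\{\gamma\Big(\max_{[0,L]}|\zeta|-\gamma\Big)\le x\Big\}\to\exp(-\sqrt\lambda\,e^{-x}/\pi).$$

We also need a standard small-ball bound, whose short proof is included.

**Lemma 4.** *Let $z$ have i.i.d. coordinates as in (A2), and let $0\le\mathbf B\le\mathbf I$ be nonrandom. Then $P(z^T\mathbf Bz\le\operatorname{tr}\mathbf B/8)\le2e^{-c_0\operatorname{tr}\mathbf B}$.*

*Proof.* Form $z'$ by resampling each coordinate with $|z_i|\le K$ from the law of $x_{11}$ given $|x_{11}|\le K$. Given the positions and values of the other coordinates, $z$ and $z'$ are i.i.d. The coordinates of $z-z'$ are i.i.d., symmetric and bounded by $2K$. Their variance is at least one for a large fixed $K$. By Jensen's inequality, the square of the probability in the lemma is at most $P\{(z-z')^T\mathbf B(z-z')\le\operatorname{tr}\mathbf B/2\}$. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) bounds this by $2e^{-c_0\operatorname{tr}\mathbf B}$. ∎

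## APPENDIX B. PROOFS OF THEOREMS 1 AND 2

Write $s=n\varepsilon$, $X=\mathbf X_n$ and $T=T_\varepsilon$. As functions of $s$, the quantities $T,t,D,\omega$ are unchanged when $X$ is transposed, and $\theta_n$ changes by a bounded factor. We may therefore assume that $d=n-p\ge0$. We also take $n$ large. Put

$$Q=(XX^T+s\mathbf I)^{-1},\quad \ell_\pm=(\sqrt n\pm\sqrt p)^2,\quad \tau=\sqrt{pn}\,r,\quad \Lambda=e^{2t},\quad \nu=\frac{D^2}{\sqrt{pn}}=\frac s\omega,$$

$$\xi=W/\omega,\qquad U=\xi+r+\beta r(1-r^2)=v(t)Z_n,\qquad\Theta=1+\nu\|Q\|.$$

Direct calculation gives

$$\begin{gathered}D^2=(s+\ell_-)(s+\ell_+),\qquad D=p+n+s-2\tau=\sqrt{pn}\,\frac{1-r^2}{r},\qquad(p-\tau)(n-\tau)=s\tau,\\ s=\sqrt{pn}\,(r+r^{-1})-p-n,\qquad\partial_t=-\nu\,\partial_s .\end{gathered}\tag{B1}$$

With $m=(p-\tau)/s=p\int(nx+s)^{-1}dF_{c_n}(x)$, we have $\xi=\nu(m-\operatorname{tr}Q)$. For $0<s\le200n$,

$$\Lambda\asymp n/D,\qquad\nu\asymp s+\ell_-\asymp D^2/n,\qquad v\asymp1,\qquad\nu m\le CD. \tag{B2}$$

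The last bound follows from $m=\tau/(n-\tau)$ and $2(n-\tau)=d+D-s\ge(D^2-s^2)/(2D)\ge c_0D$.

Dots and superscripts $(k)$ denote derivatives in $t$. The function $\nu$ is quadratic in $s$. On the range of (B2), both $\partial_s\nu$ and $\nu\partial_s^2\nu$ are bounded, so

$$\partial_t^k=\sum_{l=1}^kO(1)\,\nu^l\partial_s^l. \tag{B3}$$

Consequently $|f^{(k)}|\le Cf$ for $f=\nu,\,D,\,1/D,\,\nu m$. The functions $\omega$, $r$ and their derivatives are bounded, and

$$\nu\operatorname{tr}Q\le CD+|\xi|,\qquad|\xi^{(k)}|\le C\Theta^k(D+\nu\operatorname{tr}Q). \tag{B4}$$

Let $J$ be the interval of those $t$ for which $1/n\le s\le200n$ and $D\ge4$. The theorems follow from two estimates, which are proved below in Lemmas 8 and 9.

The first estimate is that, for every $q\ge1$ and uniformly on $J$,

$$\|\xi\|_q+\|\dot\xi\|_q+\|\ddot\xi\|_q\le C_q,\qquad\text{where }\|\cdot\|_q=(E|\cdot|^q)^{1/q}. \tag{B5}$$

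For the second, take $t_1,\dots,t_N\in J$ with $N\le n$, and mark quantities evaluated at $t_k$ by the index $k$. Put $\mathbf U=(U_k)_{k\le N}$, $\Gamma_{kl}=2\operatorname{sech}^2(t_k-t_l)$ and

$$\mathcal L\phi(y)=\sum_{k,l}\Lambda_k\Gamma_{kl}\,\partial_{kl}\phi(y)-\sum_k\Lambda_ky_k\,\partial_k\phi(y).$$

Let $I$ run over tuples of one, two or three indices, and let $\Lambda_I=\sum_{k\in I}\Lambda_k$. For smooth $\phi$ with bounded derivatives,

$$|E\mathcal L\phi(\mathbf U)|\le C\sum_I\Big(\Lambda_I^{2/3}+\Lambda_I\prod_{k\in I}D_k^{-1/2}\Big)\|\partial_I\phi\|_\infty. \tag{B6}$$

The vector $\mathbf G=(\mathcal G(t_k))_{k\le N}$ also satisfies (B6). Indeed, Gaussian integration by parts, (2) and $\Lambda\operatorname{sech}^2t\le4$ give $|E\mathcal L\phi(\mathbf G)|\le4|\beta|\sum_{k,l}\|\partial_{kl}\phi\|_\infty$.

***Proof of Theorem 1.*** If $D$ is bounded, then (B2) gives $\xi\le\nu m\le C$ and $v\asymp1$. This proves the converse statement.

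For (3) we may assume $4\le K_n\le\sqrt n$. Let $J_n=\{t\in J:D\ge K_n\}$. On $J_n$ we have $\theta_n\asymp\vartheta(t):=e^{-2t}+e^{2t}/n$.

*Step 1: a grid.* Fix $\eta\in(0,1)$. Starting from $t_1=\min J_n$, put

$$\delta_k=\eta\,\vartheta_k^{1/40},\qquad t_{k+1}=t_k+\delta_k,$$

and let $t_N$ be the last of these points in $J_n$. Then $N\le n$ for large $n$. Since $|\partial_t\log\vartheta|\le2$ and $J_n\subset[0,\frac12\log n+C]$, comparison with an integral gives $\sum_k\delta_k\vartheta_k^a\le C_a$ for every $a>0$. In particular,

$$\sum_k\frac{\vartheta_k^{1/18}}{\delta_k}\le\frac C{\eta^2},\qquad\sum_k\frac{\delta_k^2}{\vartheta_k^{1/50}}\le C\eta. \tag{B7}$$

*Step 2: total variation after smoothing.* Let $\zeta=(\zeta_k)$ be an independent standard normal vector, and write $\delta\zeta=(\delta_k\zeta_k)$. We claim that

$$d_{TV}(\mathbf U+\delta\zeta,\ \mathbf G+\delta\zeta)\to0. \tag{B8}$$

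For a Borel set $\mathcal B\subset\mathbb R^N$, put $\phi(y)=P(y+\delta\zeta\in\mathcal B)$. Then $\|\partial_I\phi\|_\infty\le C\prod_{k\in I}\delta_k^{-1}$.

The matrix

$$(\Lambda_k+\Lambda_l)\Gamma_{kl}=4e^{t_k+t_l}\operatorname{sech}(t_k-t_l)$$

is positive semidefinite, because $\operatorname{sech}$ is a characteristic function. Hence $\mathcal L$ generates an Ornstein–Uhlenbeck semigroup $\mathsf P_u$. It multiplies the $k$th coordinate by $e^{-u\Lambda_k}$ and adds a Gaussian vector, so

$$\|\partial_I\mathsf P_u\phi\|_\infty\le Ce^{-u\Lambda_I}\prod_{k\in I}\delta_k^{-1}. \tag{B9}$$

We integrate the equation $\partial_u\mathsf P_u\phi=\mathcal L\mathsf P_u\phi$ and apply (B6). The time integral of $e^{-u\Lambda_I}$ is at most $\min(u,\Lambda_I^{-1})$, and

$$\min(u,\Lambda_I^{-1})\Lambda_I^{2/3}\le u^{1/6}\Lambda_I^{-1/6}\le u^{1/6}\prod_{k\in I}\vartheta_k^{1/18},\qquad D_k^{-1/2}\le CK_n^{-1/4}\vartheta_k^{1/18}.$$

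Together with (B7), this gives

$$|E\mathsf P_u\phi(\mathbf U)-E\phi(\mathbf U)|+|E\mathsf P_u\phi(\mathbf G)-E\phi(\mathbf G)|\le C_\eta(u^{1/6}+K_n^{-1/4}). \tag{B10}$$

Now fix $u>0$ and $\bar t<\infty$. Set to zero all coordinates with $t_k>\bar t$. By (B5), (B7) and (B9), this changes $E\mathsf P_u\phi(\mathbf U)$ and $E\mathsf P_u\phi(\mathbf G)$ by at most

$$C\sum_{t_k>\bar t}e^{-u\Lambda_k}/\delta_k\le C_{u,\eta}\,e^{-2\bar t}.$$

What remains is a function of a bounded number of coordinates. It is bounded and Lipschitz, uniformly in $n$ and $\mathcal B$.

Pass to a subsequence along which the number of these coordinates is constant and their positions $t_k$ converge. Each limiting position lies in the closure of $\{\lim_nt_n(\varepsilon):0<\varepsilon<200\}$. Since $\|\dot U\|_2\le C$, each coordinate can be approximated in $L^2$, as closely as we wish for large $n$, by $U(t_n(\varepsilon))$ with a fixed $\varepsilon$.

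For $f(x)=x/(x+\varepsilon)$, the Poisson kernel expansion gives $\hat f_k=\omega(1-r^2)(-r)^{k-1}$ for $k\ge1$, with $r$ and $\omega$ evaluated at $c$. By Lemma 1, the values of $U$ at fixed $\varepsilon$'s therefore converge jointly to a centered Gaussian vector with covariance (2). Thus the remaining coordinates of $\mathbf U$ and $\mathbf G$ have the same weak limit.

Weak convergence implies convergence in the bounded Lipschitz metric. Letting $\bar t\to\infty$, we obtain

$$\sup_{\mathcal B}|E\mathsf P_u\phi(\mathbf U)-E\mathsf P_u\phi(\mathbf G)|\to0.$$

Now (B8) follows from (B10) on letting $u\to0$.

*Step 3: the coupling on $J_n$.* Take a maximal coupling of the two vectors in (B8), and extend it by regular conditional distributions. We obtain pairs $(X,\zeta)$ and $(\mathcal G,\zeta')$ such that $\mathbf U+\delta\zeta=\mathbf G+\delta\zeta'$ with probability tending to one. On this event, for $t\in J_n\cap[t_k,t_{k+1}]$,

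$$|U(t)-\mathcal G(t)|^2\le4\delta_k^2(\zeta_k^2+\zeta_k'^2)+4\delta_k\int_{J_n\cap[t_k,t_{k+1}]}(\dot U^2+\dot{\mathcal G}^2).$$

By (B5) and (2), the right side has expectation at most $C\delta_k^2$. Divide by $\vartheta_k^{1/50}$, sum over $k$ and use (B7). This yields

$$P\Big(\sup_{J_n}|U-\mathcal G|\,\vartheta^{-1/100}>\eta^{1/4}\Big)\le C\eta^{1/2}+o(1).$$

Letting $\eta=\eta_n\to0$ slowly enough proves (3) on $J_n$, where $v\asymp1$. We keep this coupling in the remaining steps.

*Step 4: the range $s<1/n$.* This range occurs in (3) only for those $n$ with $d^2\ge K_n^2-5$. For them $t_*=t|_{s=1/n}$ belongs to $J_n$. On $0<s\le1/n$ we have $D\asymp d$ and $\nu\asymp\ell_-$.

By Lemma 2, with probability tending to one, $\Theta\le C$ and $\operatorname{tr}Q(s)\le C\operatorname{tr}Q(1/n)$ throughout this range. Then (B4) and (B5) give $\sup|\dot U|=O_P(d)$. The range has length $\int_0^{1/n}ds/\nu\le Cd^{-2}$ in $t$. Hence both $U$ and $\mathcal G$ oscillate on it by $O_P(1/d)$. The weight $\theta_n$ is comparable to $\vartheta(t_*)\ge c_0/d$, so (3) extends to this range.

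*Step 5: the range $\varepsilon>200$.* Put $\Delta_k=\operatorname{tr}\mathbf S_n^k-p\int x^kdF_{c_n}$ and $\mathcal A_n=\{\max_i\lambda_i\le5\}$. Since $\max_i\lambda_i\to(1+\sqrt c)^2\le4$ in probability (Yin, Bai, & Krishnaiah, 1988), we have $P(\mathcal A_n)\to1$. We first show that

$$\sup_{k\ge1}10^{-k}|\Delta_k|=O_P(1). \tag{B11}$$

Realize all the $\mathbf X_n$ on one probability space. The maps $b\mapsto1_{\mathcal A_n}\sum_kb_k10^{-k}\Delta_k$ are linear and continuous from $\ell^\infty$ to the space of random variables with convergence in probability. For each $b$ their values are tight, by Lemma 1 applied to $\sum_kb_k(x/10)^k$. By the Banach–Steinhaus theorem (Rudin, 1991, Theorem 2.6), they are tight uniformly over $\|b\|_\infty\le1$. Take for $b_k$ independent random signs. Given the data, the sum is then at least as large in modulus as its largest term with probability at least $1/2$. This proves (B11).

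On $\mathcal A_n$, expansion in powers of $1/\varepsilon$ gives

$$U=\frac{\sqrt{c_n}(1-r^2)^2}{(\varepsilon r)^2}\sum_{k\ge1}(-\varepsilon)^{1-k}\Delta_k+r+\beta r(1-r^2),\qquad\varepsilon r=\sqrt{c_n}(1+r^2)-(1+c_n)r.$$

On the complex disc $|r|\le r_0=\sqrt c/25$ we have $|\varepsilon|>20$, and $\varepsilon r$ is bounded away from zero. By (B11), $U-\mathcal G$ is therefore analytic in $r$ on this disc, with maximum modulus $O_P(1)$. By Step 3 it tends to zero in probability uniformly on the segment $[r_0/4,r_0/2]$.

By Montel's theorem and the identity theorem, an analytic function that is bounded on the disc and sufficiently small on this segment is small on $|r|\le r_0/2$. Hence $\max_{|r|\le r_0/2}|U-\mathcal G|\to0$ in probability. This covers all $\varepsilon>200$, where $\theta_n=1$.

If $\beta>-2$, then $v$ is bounded below and we are done. If $\beta=-2$, then $x_{ij}^2=1$ and $\Delta_1=0$, so both $U$ and $\mathcal G$ vanish at $r=0$. In this case $v\ge r$, and Schwarz's lemma completes the proof. ∎

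***Proof of Theorem 2.*** If $c\ne1$, apply Theorem 1 with $K_n=d$. The function $t_n$ maps $(0,\infty)$ onto an interval whose endpoints are $0$ and $L+o(1)$, and $L_n\to L$. Continuity of $G$ proves (i). The maximum of a continuous Gaussian process with unit variance on a compact interval has no atoms (Ylvisaker, 1968), so (4) follows.

Let $c=1$, so that $\gamma_n\to\infty$. We first show that $\sup_{D<K}|Z_n|=O_P(1)$ for every fixed $K$. The set $\{D<K\}$ is empty unless $d<K$. In that case (B2) and (B5) give $\operatorname{tr}Q(16/n)=O_P(n)$, and Lemma 2 gives $\sup_s\|Q(s)\|=O_P(n)$. Therefore

$$\sup_{s>0}\operatorname{tr}Q(s)\le\Big\{1+\frac{16}n\sup_s\|Q(s)\|\Big\}\operatorname{tr}Q(16/n)=O_P(n).$$

Since $|\xi|\le CK+CK^2\operatorname{tr}Q/n$ when $D<K$, the claim follows.

We can thus choose $K_n\to\infty$, with $K_n\le\gamma_n$, so that $P(\sup_{D<K_n}|Z_n|>\gamma_n/2)\to0$. The set $\{D\ge K_n\}$ corresponds to an interval of $t$ with endpoints $0$ and $L_n'$, where $e^{2L_n'}\asymp n/\max(d,K_n)$. In particular, $L_n'=L_n+O(\log\gamma_n)$.

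Use the coupling of Theorem 1, and build $G_0$ from the same variables $g_k$ as $G$. The series representation gives

$$|G(t)-G_0(t)|\le Ce^{-2t}(|g_1|+|G_0(t)|),\qquad t\ge1.$$

On $[\gamma_n,L_n'-\gamma_n]$ we have $\theta_n\le Ce^{-2\gamma_n}$. Hence $|Z_n-G_0|=o_P(1/\gamma_n)$ uniformly on this interval. Its length is $L_n(1+o(1))$, and replacing $L_n$ by this length changes $\gamma_n$ by $o(1/\gamma_n)$. Lemma 3 with $\lambda=2$ shows that the maximum of $|Z_n|$ over the interval has the limit stated in (ii).

On the two end intervals of length $\gamma_n$, Theorem 1 and Lemma 3 give $\sup|Z_n|=O_P(\sqrt{\log\gamma_n})$. With probability tending to one, neither these intervals nor the set $\{D<K_n\}$ affect $M_n$. This proves (ii). The same argument gives the same continuous limit for $\max_{[0,L_n]}|G|$, which proves (4). ∎

It remains to prove (B5) and (B6). For $t\in J$, put $\chi=1$ if $D\ge\log^3n$ and $\chi=\log^6n$ otherwise. Write $f\lesssim g$ for $|f|\le C\chi^Cg$. When a term involves several points $t$, the largest of their $\chi$'s is used. By (B2), every fixed power of $\chi$ is $O(\Lambda^{1/6})$. An event is called *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$, uniformly in $t\in J$.

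Let $x_j$ be the $j$th column of $X$, and put

$$Q_j=(XX^T-x_jx_j^T+s\mathbf I)^{-1},\qquad\rho_j=x_j^TQ_jx_j,\qquad\rho_{ij}=\inf_{x_{ij}\in\mathbb R}\rho_j.$$

Note that $Q\le Q_j$, and that neither $Q_j$ nor $\rho_{ij}$ depends on $x_{ij}$.

**Lemma 5.** *For $t\in J$ we have $\|\Theta\|_q\le C_q$ for all $q$. On an overwhelming event, for all $i,j$,*

$$\nu\|Q_j\|\lesssim1,\qquad(Q_j)_{ii}\lesssim\frac1D,\qquad\bar h_{ij}:=\frac{(Q_j)_{ii}}{1+\rho_{ij}}\lesssim\frac1n.$$

*Proof.* We always have $\nu\|Q_j\|\le\nu/s\le CD^2$. If $s\ge\ell_-$, then $\nu/s\le C$. If $s<\ell_-$, then $D\asymp d$, and Lemma 2 with $N=n-1$ gives $\nu\|Q_j\|\le C$ outside an event of probability $2e^{-c_0d}$. These facts prove the bound on $\Theta$ and the first displayed bound.

Put $s_1=\max(s,\ell_-,n^{-1}\log^6n)$ and $D_1=\sqrt{ns_1}$. Then $s_1\lesssim\nu$, $D_1\ge\log^3n$ and $D+s_1\le CD_1$. Let $M$ be $X$ without row $i$ and column $j$, and put

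$$\mathcal N=s_1\operatorname{tr}(MM^T+s_1\mathbf I)^{-1}.$$

We show that $\mathcal N\ge c_0D_1$ on an overwhelming event. Divide the rows of $M$ into blocks of $k=\lceil\log^2n\rceil$ rows, discarding fewer than $k$ rows. For a given block, let $M_0$ be $M$ without that block, and put $R=(M_0^TM_0+s_1\mathbf I)^{-1}$. By interlacing, $s_1\operatorname{tr}R\le\mathcal N+d+k$.

For a row $z^T$ of the block, the Schur complement formula shows that the corresponding diagonal entry of $s_1(MM^T+s_1\mathbf I)^{-1}$ is at least $(1+z^TRz)^{-1}$. Given $M_0$, the events $\{z^TRz\le4\operatorname{tr}R\}$ are independent, and each has probability at least $3/4$. By Hoeffding's inequality, at least half of them occur with probability at least $1-e^{-k/8}$. A union bound over the blocks gives, on an overwhelming event,

$$\mathcal N\ge\frac p4\cdot\frac{s_1}{s_1+4(\mathcal N+d+k)}.$$

Thus $\mathcal N(\mathcal N+CD_1)\ge c_0D_1^2$, which proves the claim.

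Now let $z$ and $z'$ be the $i$th row and the $j$th column of $X$, with $x_{ij}$ removed. They are independent of $M$. By the Schur complement formula,

$$\frac1{(Q_j(s_1))_{ii}}=s_1+s_1z^T(M^TM+s_1\mathbf I)^{-1}z,\qquad\rho_{ij}(s_1)=z'^T(MM^T+s_1\mathbf I)^{-1}z'.$$

Lemma 4, applied conditionally on $M$, gives $(Q_j(s_1))_{ii}\le C/D_1$ and $\rho_{ij}(s_1)\ge c_0D_1/s_1=c_0n/D_1$ on an overwhelming event. To return from $s_1$ to $s$, use

$$Q_j(s)\le\{1+s_1\|Q_j(s)\|\}\,Q_j(s_1),\qquad\rho_{ij}(s)\ge\rho_{ij}(s_1).$$

A union bound over $i,j$ completes the proof. ∎

For fixed $i,j$, put $w=(QX)_{ij}$ and $\Omega_{ij}=\sum_{k=0}^3|w^{(k)}|$. An argument $y$ indicates that $x_{ij}$ has been replaced by $y$.

**Lemma 6.** *We have $\partial_y\xi^{(k)}=2w^{(k+1)}$ and $\sum_{i,j}\Omega_{ij}^2\le C\Theta^6\operatorname{tr}Q$. On the event of Lemma 5, $\sum_{i,j}\Omega_{ij}^2\lesssim\Lambda$. On the same event, for all $i,j$, all $y\in\mathbb R$ and $k\le3$,*

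$$w^{(k)}(y)\lesssim n^{-1/2},\qquad\partial_yw^{(k)}(y)\lesssim\frac1n,\qquad\partial_y^2w^{(k)}(y)\lesssim\frac{\Omega_{ij}(y)}n,\qquad\xi^{(k)}(y)-\xi^{(k)}\lesssim1.$$

*For every $X$, the four left sides and $\xi^{(k)}$ are $O(n^C)$.*

*Proof.* We have $\xi=\nu m+\partial_t\log\det(XX^T+s\mathbf I)$, and the derivative of the log-determinant in $y$ is $2w$. This gives the first identity. The bounds on $\sum\Omega_{ij}^2$ follow from (B3), from $\operatorname{tr}(Q^2XX^T)\le\operatorname{tr}Q$, and from $Q_{ii}\le(Q_j)_{ii}\lesssim1/D$.

Put $h=Q_{ii}(1-x_j^TQx_j)=Q_{ii}/(1+\rho_j)$. Differentiating the resolvent gives

$$\partial_yw=h-w^2,\qquad\partial_yh=-4hw,\qquad\partial_y^2w=w(2w^2-6h). \tag{B12}$$

Since $Qx_j=Q_jx_j/(1+\rho_j)$, both $h$ and $w^2$ are at most $\bar h_{ij}$ for every $y$. For $l\ge1$,

$$|(Q^{l+1}X)_{ij}|\le\|Q^le_i\|\,\|Qx_j\|\le\|Q_j\|^l\sqrt h,$$

$$|\partial_s^lQ_{ii}|\le l!\,\|Q_j\|^lQ_{ii},\qquad|\partial_s^l\rho_j|\le l!\,\|Q_j\|^l\rho_j.$$

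By (B3) and Lemma 5, $w^{(k)}\lesssim n^{-1/2}$ and $h^{(k)}\lesssim1/n$. Differentiating (B12) in $t$ proves the next two bounds.

Next, $\log\det(XX^T+s\mathbf I)=-\log\det Q_j+\log(1+\rho_j)$. The first term does not depend on $y$, and $\partial_t^{k+1}\log(1+\rho_j)\lesssim1$ for every $y$. This proves the fourth bound. The polynomial bounds follow in the same way from $\|Q_j\|\le1/s\le n$. ∎

For a matrix-valued function $V$ and a scalar function $F$ of $X$, define

$$\nabla^*V=\sum_{i,j}(x_{ij}V_{ij}-\partial_{ij}V_{ij}),\qquad\mathcal E(V,F)=E\big[F\,\nabla^*V-\langle V,\nabla F\rangle\big],$$

where $\partial_{ij}=\partial/\partial x_{ij}$ and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. For Gaussian entries $\mathcal E$ vanishes. From now on $V=(D/\sqrt{pn})\,QX$. The prefactor and its $t$-derivatives are $O(1/\Lambda)$.

**Lemma 7.** *(a) For $t\in J$, $k\le2$ and even $q$,*

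$$|\mathcal E(V^{(k)},(\xi^{(k)})^{q-1})|\le C_qE(1+|\xi^{(k)}|)^{q-1}.$$

*(b) In the setting of (B6), let $\psi$ be bounded with bounded first and second derivatives. Then*

$$\Lambda_k|\mathcal E(V(t_k),\psi(\mathbf U))|\le C\Big\{\Lambda_k^{2/3}\|\psi\|_\infty+\sum_l\Lambda_{(k,l)}^{2/3}\|\partial_l\psi\|_\infty+\sum_{l,l'}\Lambda_{(k,l,l')}^{2/3}\|\partial_{ll'}\psi\|_\infty\Big\}.$$

*Proof.* Let $f(y)$ be the product of the $(i,j)$ entry of the matrix argument of $\mathcal E$ and its scalar argument, viewed as a function of $x_{ij}=y$. Then $\mathcal E=\sum_{i,j}E\Psi_{ij}$, where

$$\Psi_{ij}=\int\{yf(y)-f'(y)\}\,P(x_{11}\in dy).$$

Taylor expansion at zero gives

$$|\Psi_{ij}|\le\int(|y|+|y|^3)\sup_{|z|\le|y|}|f''(z)|\ P(x_{11}\in dy). \tag{B13}$$

Since $\Psi_{ij}$ does not depend on $x_{ij}$, we have $E|\Psi_{ij}|\le\frac43E[|\Psi_{ij}|1\{|x_{ij}|\le2\}]$.

We may restrict this expectation to the events of Lemma 5 for all points $t$ involved. By the polynomial bounds in Lemma 6, the complement contributes $O(n^{-10})$ to $\mathcal E$. In (b) this error is multiplied by the sum of the norms of $\psi$ and its derivatives, so it is negligible in both parts.

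On these events and for $|x_{ij}|\le2$, Lemma 6 gives

$$\Omega_{ij}(z)\lesssim\Omega_{ij}+\frac{1+|z|}n,\qquad\frac1n\sum_{i,j}\Omega_{ij}\lesssim\Lambda^{1/2}.$$

Suppose that a bound on $|f''(z)|$ contains a term $\Xi\,\Omega_{ij}(z)/n$, where the random variable $\Xi$ does not depend on $i,j,z$. By (B13) and the finiteness of the fourth moment, this term contributes $\lesssim\Lambda^{1/2}E\Xi$ to $\mathcal E$. Here $\Lambda$ is taken at the same point as $\Omega_{ij}$.

For (a), put $F=(\xi^{(k)})^{q-1}$ and $\Xi=(1+|\xi^{(k)}|)^{q-1}$. Lemma 6 gives $F(z)\lesssim\Xi$, $F'(z)\lesssim\Xi\,\Omega_{ij}(z)$ and $F''(z)\lesssim\Xi/n$. By the product rule, $f''(z)\lesssim\Lambda^{-1}\Xi\,\Omega_{ij}(z)/n$. Hence $\mathcal E\lesssim\Lambda^{-1/2}E\Xi$, and $\Lambda^{-1/2}$ absorbs the power of $\chi$.

For (b), write $\Omega_l$ for $\Omega_{ij}(z)$ at the point $t_l$. The chain rule and Lemma 6 give, term by term,

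$$n\Lambda_kf''(z)\lesssim\|\psi\|_\infty\Omega_k+\sum_l\|\partial_l\psi\|_\infty(\Omega_k+\Omega_l)+\sum_{l,l'}\|\partial_{ll'}\psi\|_\infty\Omega_k.$$

A term with index tuple $I$ thus contributes at most $C\chi^C\Lambda_I^{1/2}\le C\Lambda_I^{2/3}$ times the corresponding norm. ∎

**Lemma 8.** *The bound (B5) holds.*

*Proof.* By (B12),

$$\nabla^*(QX)=T-(n-T)\operatorname{tr}Q+\operatorname{tr}(Q^2XX^T).$$

We have $s\operatorname{tr}Q=p-T$ and $T=\tau+W$. By (B1), $sT-(p-T)(n-T)=DW-W^2$. Also, $\nu\operatorname{tr}(Q^2XX^T)=\dot T$ and $\dot\tau=Dr$. Therefore

$$\nabla^*V=\xi\Big(1-\frac WD\Big)+\frac\nu D\operatorname{tr}(Q^2XX^T)=\xi+r+\frac{\partial_t(\omega\xi)-\omega\xi^2}D. \tag{B14}$$

For $k\le2$, Lemma 6, (B2) and (B4) give

$$|\langle V^{(k)},\nabla\xi^{(k)}\rangle|\le C\Theta^6\Lambda^{-1}\operatorname{tr}Q\le C\Theta^6(1+|\xi|). \tag{B15}$$

Let $q$ be even, and consider first $k=0$. We have $W\le p-\tau\le D/2$. Since $D\ge4$, the second term in the middle expression of (B14) is at most $C+|\xi|/4$. Thus

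$$\xi^{q-1}\nabla^*V\ge\tfrac14\xi^q-C|\xi|^{q-1}.$$

Take expectations and apply Lemma 7(a), (B15), the moment bounds on $\Theta$ and Hölder's inequality. We obtain $\|\xi\|_q^q\le C_q(1+\|\xi\|_q)^{q-1}$. The left side is finite by Lemma 6, so $\|\xi\|_q\le C_q$.

It now follows from (B4) that $\|\xi^{(l)}\|_q\le C_qD$ for $l\le3$ and all $q$. For $k=1$ and then $k=2$, differentiate the last expression in (B14) $k$ times. The difference $\nabla^*V^{(k)}-\xi^{(k)}$ is a combination, with bounded coefficients, of

$$1,\qquad \xi^{(l)}/D\quad(l\le k+1),\qquad\xi^{(l)}\xi^{(l')}/D\quad(l+l'\le k).$$

In each product one of $l,l'$ is smaller than $k$. By induction, the difference is therefore bounded in every $L^q$. Lemma 7(a) and (B15) give $\|\xi^{(k)}\|_q^q\le C_q(1+\|\xi^{(k)}\|_q)^{q-1}$, which proves the claim. ∎

**Lemma 9.** *The bound (B6) holds.*

*Proof.* By (B14), (B5) and $\Lambda(1-r^2)\le4$,

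$$\Lambda\|\nabla^*V-U\|_1\le C(1+\Lambda/D). \tag{B16}$$

Let $t,t'\in J$, and mark quantities at $t'$ by a prime. By Lemma 6 and the resolvent identity,

$$\langle V(t),\nabla U(t')\rangle=\frac{2D}{\sqrt{pn}}\ \partial_{t'}\frac{T(s)-T(s')}{s'-s},$$

where the case $t=t'$ is understood by continuity. Split $T=\tau+W$. By (B1), $(\tau-\tau')/(s'-s)=rr'/(1-rr')$. Hence $\tau$ contributes exactly

$$\frac{2(1-r^2)(1-r'^2)}{(1-rr')^2}=2\operatorname{sech}^2(t-t').$$

The contribution of $W$ is

$$\frac{2D\nu'}{\sqrt{pn}}\int_0^1z\,(\partial_s^2W)(s+z(s'-s))\,dz.$$

Put $\varsigma=s+\ell_-$. By (B5) and (B2), $\|\partial_s^2W\|_1\le C\varsigma^{-2}$ on $J$. Since $z\varsigma'\le(1-z)\varsigma+z\varsigma'$, we obtain

$$\Lambda\big\|\langle V(t),\nabla U(t')\rangle-2\operatorname{sech}^2(t-t')\big\|_1\le C\int_0^1\frac{dz}{(1-z)\varsigma+z\varsigma'}\le\frac C{\sqrt{\varsigma\varsigma'}}\le C\,\frac{\Lambda+\Lambda'}{\sqrt{DD'}}. \tag{B17}$$

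Finally,

$$\begin{aligned}E\mathcal L\phi(\mathbf U)={}&-\sum_k\Lambda_k\,\mathcal E(V(t_k),\partial_k\phi(\mathbf U))+\sum_k\Lambda_kE\big[\{\nabla^*V(t_k)-U_k\}\,\partial_k\phi(\mathbf U)\big]\\&+\sum_{k,l}\Lambda_kE\big[\{\Gamma_{kl}-\langle V(t_k),\nabla U_l\rangle\}\,\partial_{kl}\phi(\mathbf U)\big].\end{aligned}$$

The three sums are bounded by Lemma 7(b), (B16) and (B17), respectively. This gives (B6). ∎
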